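\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Quadratic Book-keeping: A Lower Bound for Learning Finite Automata from Random Examples and Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many queries a learning algorithm for deterministic finite automata (DFA) must generate itself when randomly drawn labelled strings are supplied free of charge. For a binary target with $n$ states, $O(n^{2})$ such book-keeping queries are known to suffice. We prove that the exponent $2$ is optimal, assuming that Goldreich's pseudorandom generator has near-exponential security on almost all expanders. Given any fixed polynomial number of random examples and $n^{2-\varepsilon}$ adaptive queries, a randomised learner cannot predict noticeably better than a coin. This holds for hypotheses of any form and for running times up to $2^{n^{1-\varepsilon}}$. We conclude that, in the worst case, external test data cannot replace the book-keeping of an automata learning algorithm.
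\end{abstract}

\begin{IEEEkeywords}
Automata learning, incremental learning, PAC learning, membership queries, local pseudorandom generators.
\end{IEEEkeywords}

\section{Introduction}

An automata learning algorithm used in software testing has two sources of information. Some labelled strings come from outside, for example from a log or a random test generator. Others are constructed by the algorithm itself in order to tell states apart. In their study of the incremental algorithm IDS, Sindhu and Meinke \cite{SM} call the latter \emph{book-keeping queries}. They argue that applications need few of these in comparison with external strings. In their experiments, however, the book-keeping grows roughly quadratically with the number $n$ of states.

The best worst-case bounds for other algorithms are also quadratic \cite{RS,Lsharp}. Yet a binary DFA is described by $O(n\log n)$ bits, and $O(n\log n)$ random examples contain enough information to predict it \cite{Occam}. Queries are therefore needed only to save computation. This raises a basic question: \emph{given a large supply of external strings, can an efficient learner manage with substantially fewer than $n^{2}$ book-keeping queries?}

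In this paper we give a negative answer. Some complexity assumption is unavoidable, since no queries are needed if $\mathrm{P}=\mathrm{NP}$. Our assumption $\mathbf{G}(\gamma)$, stated in Section \ref{gen}, says that Goldreich's generator with an $N$ bit key has security about $2^{N^{\gamma}}$ on almost all expanders. It is conjectured to hold with $\gamma=1$.

\begin{theorem}\label{main}
\textbf{(Book-keeping Theorem)} \textsl{Assume $\mathbf{G}(\gamma)$, and fix $0<\varepsilon<\gamma\le 1$ and $c_{0}\ge1$. For every large $n$ there is a random pair $(A,D)$, where $A$ is a binary DFA with at most $n$ states and $D$ is a distribution on strings of length $O(\log n)$, with the following property. Let a randomised learner use at most}
\begin{enumerate}
\item \textsl{$n^{c_{0}}$ independent examples from $D$, labelled by $A$,}
\item \textsl{$n^{1+\gamma-\varepsilon}$ book-keeping queries to $A$, and}
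\item \textsl{time $2^{n^{\gamma-\varepsilon}}$.}
\end{enumerate}
\textsl{Then with probability $1-o(1)$ its hypothesis has error at least $\frac12-n^{-\varepsilon/40}$ under $D$.}
\end{theorem}

For $\gamma=1$ both exponents are optimal. With $O(n^{2})$ queries the target is learnable in polynomial time. With no queries it is learnable by exhaustive search in time $2^{O(n\log n)}$. For any $\gamma>0$ the theorem gives a superlinear bound.

The difficulty is that a DFA cannot reject all the new strings that a learner invents. Splicing two random accepted strings at a common position gives an accepted string with probability at least $1/n$. A learner with $n^{2-\varepsilon}$ queries can thus expect about $n^{1-\varepsilon}$ such successes, and can use each one in choosing later queries. Our target must remain unpredictable after all of them. Moreover, each further success must still cost about $n$ queries, although the learner holds enough examples to reconstruct the target by exhaustive search.

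Section \ref{prel} fixes the learning model, states the assumption and constructs the targets. Section \ref{corr} proves Theorem \ref{main}. Section \ref{perf} derives consequences for incremental learning and for uniformly random test strings. Section \ref{concl} lists the questions that remain.

\subsection{Related Work}

The algorithms ID \cite{A81} and IDS \cite{SM} learn from external strings that reach every live state, while L* \cite{A87} learns from counterexamples. Rivest and Schapire \cite{RS} reduced the book-keeping of L* to $O(kn^{2}+n\log\ell)$ for $k$ letters and counterexamples of length $\ell$. The more recent algorithm of \cite{Lsharp} has the same bound.

Balc\'azar et al.\ \cite{BDGW} and Kruger et al.\ \cite{KGV} prove lower bounds for exact learning with membership and equivalence queries. The quadratic bounds in this line of work are information theoretic and charge for counterexamples too. They do not apply when polynomially many external strings are free. The trade-off in \cite{BDGW} runs in the opposite direction, saving equivalence queries at the cost of more book-keeping.

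With no queries at all, DFA are hard to predict under number theoretic assumptions \cite{KV}. Daniely and Vardi \cite{DV} obtain this conclusion from local pseudorandom generators, and the idea of evaluating such a generator inside an automaton is theirs. Angluin and Kharitonov \cite{AK} use cryptography to make queries useless for nondeterministic automata and other classes. See \cite{ARSV} for regular expressions. Their method requires a target that rejects all forgeries, which splicing rules out for DFA. We know of no earlier superlinear lower bound on the queries needed to predict DFA from polynomially many random examples.

We borrow several further ideas. Our target alternates random permutations with additions, as in iterations of the Even--Mansour cipher \cite{EM}. Guessing an adversary's adaptive choices at the expense of the security bound is known as complexity leveraging (see e.g.\ \cite{BB}). The squaring argument in Proposition \ref{fix} follows \cite{DY}. Algorithm \ref{audit} combines the closure operation for expanders used in proof complexity \cite{ABRW} with the disclosure of likely events used in \cite{BM}.

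\section{Preliminaries}\label{prel}

\subsection{The Learning Model}

All automata have alphabet $\{0,1\}$. A \emph{labelled example} is a string drawn from a distribution $D$, together with the verdict of the target $A$ on it. A \emph{book-keeping query}, or simply a \emph{query}, asks for the verdict on a string chosen by the learner. This is usually called a membership query, a name that \cite{SM} reserves for external strings.

The learner knows $n$ and may be randomised and non-uniform. Its resource bounds hold whatever answers it receives. It outputs a Boolean circuit, which covers any hypothesis that can be evaluated within the time allowed. The \emph{error} of a hypothesis is the probability under $D$ that it disagrees with $A$. The following known result is our point of comparison.

\begin{theorem}\label{upper}
\textsl{For every distribution on strings of length at most $\ell$, an $n$ state binary DFA can be learned to any fixed error and confidence, using time and examples polynomial in $n$ and $\ell$, and $O(n^{2}+n\log\ell)$ queries.}
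\end{theorem}
\begin{IEEEproof}
Use the algorithm of \cite{RS}, and answer its equivalence queries by sampling as in \cite{A87}.
\end{IEEEproof}

\subsection{Local Pseudorandom Generators}\label{gen}

An \emph{$(N,M,d)$-graph} $G$ is a list of $M$ edges, each an ordered tuple of $d$ distinct vertices from a set of size $N$. The number of \emph{repeats} in a list of tuples is the total number of entries minus the number of distinct entries. We call $G$ \emph{$r$-expanding} if any $j\le r$ of its edges have at most $dj/10$ repeats.

Fix a predicate $P:\{0,1\}^{d}\to\{0,1\}$. A \emph{key} assigns a bit to each vertex. Goldreich's generator \cite{Gol} is the map $f_{G}:\{0,1\}^{N}\to\{0,1\}^{M}$ that applies $P$ to the key bits on each edge. We call it \emph{$\rho$-secure} if no circuit of size $2^{\rho}$ distinguishes its output on a uniform key from a uniform string with advantage above $2^{-\rho}$.

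\begin{definition}
\emph{Assumption $\mathbf{G}(\gamma)$} is the following statement. For every $0<\delta<\gamma/2$ and integer $c\ge1$ there are arbitrarily large $d$, each with a predicate $P$, such that for all large $N$ a uniform $(N,N^{c},d)$-graph $G$ has probability at most $2^{-N^{\gamma-2\delta}}$ of being $N^{1-\delta}$-expanding while $f_{G}$ is not $N^{\gamma-2\delta}$-secure.
\end{definition}

Applebaum and Raykov \cite{AR} conjecture security exponential in the range of expansion for \emph{every} expander, with $P$ the sum of a parity and a majority. Our formulation allows a small fraction of exceptions. Evidence for such conjectures includes lower bounds against linear and algebraic attacks \cite{AL} and against sum of squares algorithms \cite{KMOW}.

\subsection{The Target Automata}\label{target}

Given $\varepsilon$ and $c_{0}$, we choose the constants
\begin{gather*}
\delta=\varepsilon/20,\qquad c=\lceil 2c_{0}\rceil,\qquad a=\lceil (c+1)/\delta\rceil,\\
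\eta=\delta/(20a),\qquad \theta=\lceil 2/(\delta\eta)\rceil .
\end{gather*}
Apply $\mathbf{G}(\gamma)$ with $\delta$ and $c+1$ to obtain $d\ge40\theta$ and $P$. Put
\[
R=\lceil(3c+3)d/\delta\rceil,\qquad L=(R+2)d .
\]
Note that $a\le\theta$ and $\eta L\ge1$. Let $W=2^{w}$ satisfy $n^{1-2\delta}/2<W\le n^{1-2\delta}$, and put
\begin{gather*}
m=W^{c},\qquad s=\lceil W^{\gamma-3\delta}\rceil,\qquad T=\lfloor W^{1+\gamma-6\delta}\rfloor,\\
\rho=W^{\gamma-2\delta},\qquad N=2dW,\qquad h=\lfloor\delta w/d\rfloor .
\end{gather*}
Asymptotic notation refers to $n\to\infty$ and hides the constants above. In particular $sw=o(\rho)$. For large $n$, the learner of Theorem \ref{main} uses at most $m$ examples, $T$ queries and time $2^{s}$.

Let $U=\{0,1\}^{w}$, with $+$ denoting exclusive or. Identify $B=\{0,1\}^{h}$ with the subspace on the first $h$ coordinates. A \emph{word} is a sequence $x=(x_{1},\ldots,x_{L})$ of \emph{letters} from $U$. The indices $1,\ldots,L$ are \emph{layers}, grouped into $R+2$ consecutive \emph{blocks} of $d$ layers. The first block is the \emph{head}, the last is the \emph{tail}, and the others are \emph{keyed}.

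A \emph{cell} is a pair $(j,u)$ of a layer and an element of $U$. A \emph{table} $\tau=(\pi,K)$ consists of a permutation $\pi_{j}$ of $U$ for each layer and a key value $K(j,u)\in B$ for each cell. Algorithm \ref{walk} uses the table to compute the \emph{tag} of a word. The cells $(j,u_{j})$ that it reads form the \emph{path} of the word, and the values $b_{j}$ at the ends of keyed blocks are its \emph{shifts}.

\begin{algorithm}
\caption{The Walk on a Word $x$}\label{walk}
Set $q_{0}=0$. For $j=1,\ldots,L$:
\begin{enumerate}
\item Set $u_{j}=q_{j-1}+x_{j}$ and $k_{j}=K(j,u_{j})$.
\item If $j$ ends a keyed block, set $b_{j}=P(k_{j-d+1},\ldots,k_{j})$, with $P$ applied in each of the $h$ coordinates. Otherwise set $b_{j}=0$.
\item Set $q_{j}=\pi_{j}(u_{j})+b_{j}$.
\end{enumerate}
The tag of $x$ is $q_{L}$.
\end{algorithm}

The automaton $A_{\tau}$ accepts exactly the strings $(x,t)\in U^{L}\times U$ such that $t$ is the tag of $x$. We also say that $\tau$ \emph{accepts} them. The automaton adds each input bit into the current element of $U$, and finally checks that adding $t$ gives $0$. It remembers its position, this element and at most $dh\le\delta w$ key bits. So it has $O(wW^{1+\delta})=o(n)$ states.

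A \emph{positive example} is a uniform word together with its tag. To \emph{corrupt} it is to add a uniform nonzero element to the tag. The distribution $D_{\tau}$ draws a positive example and corrupts it with probability $\frac12$. The random pair in Theorem \ref{main} is $(A_{\tau},D_{\tau})$ for a uniform table $\tau$.

We shall often use one simple fact. For each table, the map from words to paths is a bijection. Hence \emph{the path of a uniform word is uniform and independent of the table}.

\section{Correctness of the Lower Bound}\label{corr}

We may give the learner $m$ positive examples, since it can corrupt them itself. We then fix all its random choices. Our bounds will not depend on how they are fixed. Thus the \emph{real experiment} consists of a uniform table and $2m$ independent positive examples. The learner sees the first $m$, and the rest are reserved for testing its hypothesis.

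We first show that it is hard to guess a new accepted string if the unknown part of the table is uniform. We then define an audit which records the part of the table that the learner's successes disclose. A Simulation Theorem shows that the examples which the audit leaves alone behave like uniform strings. Together these facts limit the learner to fewer than $s$ new successes, and that is too little information for prediction.

Call a list of paths \emph{spread} if any $j\le N^{1-\delta}$ of them have at most $aj$ repeats. Call a word \emph{mixing} for $\pi$ if, when its $R$ shifts are replaced by independent uniform elements of $B$, no tag has probability above $(1+\frac{1}{2m})/W$.

\begin{proposition}\label{typ}
\textsl{With probability $1-o(1)$, (i) the $2m$ example paths are spread, (ii) every example word is mixing, and (iii) any two example words agree in fewer than $L/3$ letters.}
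\end{proposition}
\begin{IEEEproof}
(i) Generate the cells of $j$ paths in order. Each is a repeat with conditional probability at most $j/W=O(W^{-\delta})$. So the failure probability is at most
\[
\sum_{1\le j\le N^{1-\delta}}(2m)^{j}2^{Lj}(j/W)^{aj}=O(1/W).
\]

(ii) Fix a word and run two walks with the same uniform $\pi$ and independent uniform shifts. Let $z_{i}$ be the probability that their values of $q$ agree after the $i$th keyed block, so $z_{0}=1$. If they differ on entering a block, their difference just before its shift is uniform and nonzero. Hence
\[
z_{i}=\frac{z_{i-1}}{|B|}+(1-z_{i-1})\frac{|B|-1}{(W-1)|B|}.
\]
This affine map fixes $1/W$ and has slope in $[0,1/|B|]$. If $p_{t}$ is the probability of tag $t$ given $\pi$, then
\[
\E\sum_{t}(p_{t}-1/W)^{2}=z_{R}-1/W\le|B|^{-R}.
\]
By Markov's inequality, some example word fails to be mixing with probability at most $2m(2mW)^{2}|B|^{-R}$. This is $O(1/W)$ since $|B|\ge W^{\delta/d}/2$.

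(iii) The failure probability is at most $(2m)^{2}2^{L}W^{-L/3}=o(1)$.
\end{IEEEproof}

A \emph{partial table} $Z$ gives the permutation value and key value of some cells, which we call \emph{known}. Other cells are \emph{new}. A walk can be \emph{resumed} after layer $j$ from any value $q_{j}=v$ and any \emph{history} $(k_{1},\ldots,k_{j})$. Put
\[
\beta=4w^{R+1},\qquad \Lambda=8L^{3}\beta^{2}.
\]
Both quantities are $W^{o(1)}$.

\begin{definition}
A partial table is \emph{regular} if the following hold for all words and histories.
\begin{enumerate}
\item[(R1)] For $0\le j\le j'\le L$ and $q\in U$, at most $\beta$ values $v$ make the walk resumed after layer $j$ use only known cells through layer $j'$ and reach $q_{j'}=q$.
\item[(R2)] Let $0\le j<j'<L$, and resume two walks after layer $j$ from the same $v$, each with its own word and history. At most $\beta$ values $v$ make them use only known cells through layer $j'$, different cells in layer $j'$, and the same cell in layer $j'+1$.
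\end{enumerate}
\end{definition}

Every restriction of a regular table is regular. Also, (R2) applies to walks resumed from $v$ and $v+v_{0}$ for fixed $v_{0}$, since $v_{0}$ can be absorbed into the next letter.

\begin{proposition}\label{reg}
\textsl{A uniform table is regular with probability $1-o(1)$.}
\end{proposition}
\begin{IEEEproof}
There are $W^{O(1)}$ choices of words, histories, layers and $q$, whereas $w!/2^{w}$ exceeds every fixed power of $W$ for large $W$. So we may discard an event of probability $2^{w}/w!$ for each choice.

First take $j+1,\ldots,j'$ within one block. The map $v\mapsto q_{j'}$ is a bijection unless $j'$ ends a keyed block. In that case fix $\pi$ and write $q_{j'}=\phi(v)+b(v)$, where $\phi$ is a bijection and $b(v)$ is the shift. Different values $v$ use disjoint cells, so the $b(v)$ are independent and identically distributed. The events $b(v)=q+\phi(v)$ are therefore independent, and their probabilities sum to $1$. The probability that $w$ of them occur is at most $1/w!$. Histories are irrelevant at block boundaries, so composing blocks gives (R1) with the bound $w^{R}$.

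For (R2), fix the whole table except $\pi_{j'}$. Each $v$ determines cells $u(v),u'(v)$ in layer $j'$, and a value $\Delta(v)$ such that the walks meet in the next layer exactly when
\[
\pi_{j'}(u(v))+\pi_{j'}(u'(v))=\Delta(v).
\]
The probability that this holds for some $w$ values $v$ whose $2w$ cells are all distinct is at most $\binom{W}{w}(2/W)^{w}\le2^{w}/w!$. Otherwise, among the solutions with $u(v)\ne u'(v)$, a maximal family with disjoint pairs covers fewer than $2w$ cells. Every such solution uses one of those cells. By the previous paragraph each cell is used by at most $2w^{R}$ values $v$. So there are at most $\beta$ solutions.
\end{IEEEproof}

The next result says that a guess succeeds with probability about $1/W$, even if it is made by altering an accepted string.

\begin{proposition}\label{guess}
\textsl{Let $Z$ be regular with at most $W/4$ cells, and let $\tau$ be a uniform extension of $Z$.}

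\textsl{(i) For any $(x,t)$, the probability that $\tau$ accepts it along a path with a new cell is at most $\Lambda/W$.}

\textsl{(ii) Suppose that some extension of $Z$ accepts $(x',t')$ and rejects $(x,t)$. The probability that $\tau$ accepts both, and that the path of $x'$ has fewer than $\theta$ known cells, is at most $\Lambda/W^{2}$.}
\end{proposition}
\begin{IEEEproof}
Generate the table along the walks, layer by layer, drawing the key value of each new cell before its permutation value. The latter is then uniform on at least $W/2$ elements.

(i) If the last new cell is in layer $j$, its permutation value must lead to $t$ through known cells. By (R1) this has conditional probability at most $2\beta/W$. Now sum over $j$.

(ii) In the event considered, the path of $x$ has a new cell, since otherwise every extension would accept $(x,t)$. The path of $x'$ has new cells in both the head and the tail, since $\theta\le d$. If the last new cells of the two paths differ, the argument of (i) applies to each in turn. This case has probability at most $L^{2}(2\beta/W)^{2}$.

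Otherwise the paths share their last new cell, in a layer $j$ of the tail. Let $i<j$ be the last earlier layer in which they differ, with $i=0$ if there is none. We claim that one of them has a new cell in layers $1,\ldots,i$.

Suppose not. Then $i+1$ is in the head, and the two walks meet in layer $i+1$ under every extension of $Z$. Under $\tau$ they share their cells in layers $i+1,\ldots,j$, and hence all their shifts. So $x$ and $x'$ have the same letters in positions $i+2,\ldots,j$. The two walks therefore have equal values of $q_{j}$ under every extension. After layer $j$ there are no shifts, and under $\tau$ both walks use only known cells. As the layers are permutations, an extension that accepts $(x',t')$ must give $q_{j}$ the same value as $\tau$ does. It then accepts $(x,t)$, contrary to hypothesis.

So let $i'\le i$ be the last layer up to $i$ in which either path has a new cell. If the paths differ in layer $i'$, generate a new cell of that layer last. The other walk then already determines the cell to be reached in layer $i+1$, and (R1) allows at most $\beta$ permutation values. If the paths agree in layer $i'$, then $i'<i$ and (R2) allows at most $\beta$ values. In both cases the cell in layer $j$ contributes a further factor $2\beta/W$. Summing over $i',i,j$ gives $L^{3}(2\beta/W)^{2}$. The total over both cases is at most $\Lambda/W^{2}$.
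\end{IEEEproof}

We now define the \emph{audit}, which accompanies the learner for the purposes of the proof. It maintains a restriction $Z$ of $\tau$, initially empty. To \emph{reveal} a word is to add the cells of its path to $Z$. Each of the learner's $m$ examples is initially \emph{closed}. To \emph{open} it is to reveal its word, after which it is no longer closed.

\begin{definition}
A query is \emph{implied} if, for some one of the $m$ examples, every extension of $Z$ that accepts the example also accepts the query. An accepted query that is not implied is a \emph{discovery}. An example is \emph{exposed} if its path has at least $\theta$ known cells. It is \emph{suspect} if it would be exposed with probability above $1/(mW)$ under a uniform extension of $Z$.
\end{definition}

Being implied or suspect depends only on $Z$ and the strings concerned. Both properties can be decided in time $W^{O(1)}$ by enumerating the contents of at most $2L$ cells. In the real experiment, a query is accepted exactly when it is implied or is a discovery. After each of the first $s$ discoveries the audit performs one round of Algorithm \ref{audit}. Between rounds, no closed example is exposed.

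\begin{algorithm}
\caption{A Round of the Audit, after a Discovery $(x,t)$}\label{audit}
\begin{enumerate}
\item The \emph{parent} is the first example, if any, whose word agrees with $x$ in at least $2L/3$ letters. If it exists and is closed, open it.
\item Reveal $x$.
\item Repeat the following until the round ends.
\begin{enumerate}
\item If some closed example is suspect, open the first one.
\item Otherwise, open the first closed example that is exposed, or end the round if there is none.
\end{enumerate}
\end{enumerate}
\end{algorithm}

An example opened in step 3 is \emph{stale} if its whole path was already known. Put $J=2\eta Ls$, so $J=O(s)$.

\begin{proposition}\label{small}
\textsl{With probability $1-o(1)$, the audit opens at most $J$ examples, and at most $\delta s$ of them are stale.}
\end{proposition}
\begin{IEEEproof}
Fix $\tau$ and a restriction $Z$ with at most $\sigma=L(s+J)$ cells. Under any table, a uniform word meets $Z$ in $\theta$ or more cells with probability at most $2^{L}(\sigma/W)^{\theta}$. By Markov's inequality, it is suspect or exposed with probability at most
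\[
p=(mW+1)2^{L}(\sigma/W)^{\theta}.
\]
Our choice of $\theta$ gives $mp=O(W^{2c+1-3\delta\theta})=O(W^{-3/\eta})$.

Suppose that step 3 opens $J'=\lfloor\eta Ls\rfloor+1$ examples. Describe the audit up to that moment by listing, in order, the words revealed in steps 1 and 2 and the distinct indices opened in step 3. There are at most $2^{O(s)}W^{2Ls}m^{J'}$ such lists. For a fixed list, the value of $Z$ before an index depends only on $\tau$, the listed words and the examples with previously listed indices. It has at most $\sigma$ cells. So the probability that every listed example is suspect or exposed at its turn is at most $p^{J'}$. The sum over lists is at most $2^{O(s)}W^{-Ls}=o(1)$. Outside this event, at most $s+\eta Ls\le J$ examples are opened.

Now assume also the conclusions of Proposition \ref{typ}, and consider a stale example in the round for $(x,t)$. It is not the parent. By Proposition \ref{typ}(iii), its word therefore differs from $x$ in more than $L/3$ letters. Except at the $R$ positions that follow a shift, two paths that agree in a layer and in the preceding layer (if any) have the same letter there. So the two paths differ in more than $(L/3-R)/2\ge3L/20$ layers.

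Fewer than $\theta\le L/20$ cells of the example were known when the round began. Hence at least $L/10$ of its cells lie on paths of examples opened before it. The opened paths are spread, so they have at most $aJ$ repeats. There are thus at most $10aJ/L=\delta s$ stale examples.
\end{IEEEproof}

Call the real experiment \emph{typical} if the conclusions of Propositions \ref{typ}, \ref{reg} and \ref{small} hold. Next we turn to the assumption. The audit discloses some key bits, so we need the generator to remain secure when these are fixed.

Let $V$ be the set of cells in one block. Fix $S\subseteq V$ with $|S|=O(s)$, and bits $\kappa\in\{0,1\}^{S}$. Let $G$ consist of $m'\le2m$ independent edges, each with one uniform cell from every layer of the block. Call $G$ \emph{good} if any $j\le N^{1-\delta}$ edges have at most $aj$ repeats, and every edge has fewer than $\theta$ cells in $S$. Let $\mathrm{adv}(G)$ be the best advantage of a circuit of size $2^{\rho/2}$ against $f_{G}$, when the key equals $\kappa$ on $S$ and is uniform elsewhere.

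\begin{proposition}\label{fix}
\textsl{$\E\left[\mathbf{1}\{G\text{ is good}\}\,\mathrm{adv}(G)\right]\le2^{-\rho/3}$.}
\end{proposition}
\begin{IEEEproof}
Take two copies of $V$, identify them along $S$, and add isolated vertices to make $N$ in all. Put independent copies $G,G'$ of the random graph on the two copies of $V$, and let $H$ be their union. If both are good, any $j\le N^{1-\delta}$ edges of $H$ have at most $(a+\theta)j\le dj/20$ repeats. Let $\zeta$ be the probability that both are good and $f_{H}$ is not $\rho$-secure. We first show that $\zeta\le4\cdot2^{-\rho}$.

Draw a uniform $(N,N^{c+1},d)$-graph. An edge has the form required of an edge of $G$ with probability between $(2d)^{-d}$ and $\frac12$, and likewise for $G'$. Select the first $m'$ edges of the form for $G$ in the first half of the list, and the first $m'$ of the form for $G'$ in the second half. This succeeds with probability at least $\frac12$. Given their positions, the selected edges are distributed as $H$. The other edges are independent of them and of each other, and each has density at most $2$ relative to a uniform edge.

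Suppose that $G$ and $G'$ are good, and list selected edges first when counting repeats. If the large graph is not $N^{1-\delta}$-expanding, then in some set of $j$ edges the unselected ones contribute more than $dj/20$ repeats. Since $\delta d/20\ge c+2$, this has probability at most
\[
\sum_{1\le j\le N^{1-\delta}}N^{(c+1)j}\,2^{j}\,2^{dj}\,(2dj/N)^{dj/20}=o(1).
\]
A distinguisher for $f_{H}$ is also one for the large graph. So $\mathbf{G}(\gamma)$ gives $\zeta/4\le2^{-\rho}$.

For good $G$, take an optimal circuit $\Phi_{G}$, with acceptance probability $\mu_{G}$ on uniform input. For $\kappa'\in\{0,1\}^{S}$ let
\[
\alpha_{G}(\kappa')=\pm\left(\E[\Phi_{G}\circ f_{G}\mid\text{key}=\kappa'\text{ on }S]-\mu_{G}\right),
\]
with one sign for each $G$, chosen so that $\alpha_{G}(\kappa)=\mathrm{adv}(G)$. Put $\alpha_{G}=0$ for other $G$.

The two halves of the output of $f_{H}$ are independent given $\kappa'$. So for good $G,G'$ and uniform $\kappa'$, the mean of $\alpha_{G}\alpha_{G'}$ is, up to sign, the mean of $(\Phi_{G}-\mu_{G})(\Phi_{G'}-\mu_{G'})$ on the output of $f_{H}$. On uniform input this mean is $0$. If $f_{H}$ is $\rho$-secure, expanding the product bounds it by $3\cdot2^{-\rho}$ in absolute value. Therefore
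\begin{align*}
2^{-|S|}\left(\E_{G}\,\alpha_{G}(\kappa)\right)^{2}&\le\E_{\kappa'}\left(\E_{G}\,\alpha_{G}(\kappa')\right)^{2}\\
&\le3\cdot2^{-\rho}+\zeta\le7\cdot2^{-\rho}.
\end{align*}
The result follows because $|S|=o(\rho)$.
\end{IEEEproof}

\begin{theorem}\label{sim}
\textbf{(Simulation Theorem)} \textsl{Fix a partial table $Z$ with $O(s)$ cells. Draw a uniform extension $\tau$ and a list $X$ of $m'\le2m$ positive examples. Let $F$ be the event that their paths are spread, their words are mixing, and none is exposed. For every circuit $\Phi$ of size $2^{O(s)}$,}
\[
\Pr[F\text{ and }\Phi(X)=1]\le e\Pr[\Phi(Y)=1]+2^{-\rho/4},
\]
\textsl{where $Y$ is a list of $m'$ independent uniform elements of $U^{L+1}$.}
\end{theorem}
\begin{IEEEproof}
Let $\Gamma$ be the list of paths. It is uniform, and $\Gamma$, $\pi$ and $K$ are independent. The examples can be computed in polynomial time from $\pi$, $\Gamma$ and the list $b$ of all their shifts. Given $\pi$ and $\Gamma$, this list consists of $Rh$ independent generator outputs, one for each keyed block and coordinate. The key bits in $Z$ are fixed.

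If the paths are spread and none is exposed, the graph of every block is good. Given $\pi$ and $\Gamma$, a circuit of size $2^{O(s)}\le2^{\rho/2}$ can test from $b$ that all words are mixing and that $\Phi$ accepts. Replace the $Rh$ outputs by uniform strings, one at a time. By Proposition \ref{fix}, the probability in question changes by at most $Rh2^{-\rho/3}\le2^{-\rho/4}$.

Now $b$ is uniform and independent of $\pi$ and $\Gamma$. Drop the two conditions on paths, which can only increase the probability. For fixed $\pi$ and $b$, paths and words correspond bijectively, so the words are uniform and independent of $(\pi,b)$. Given $\pi$ and mixing words, the tags are independent, and each takes any value with probability at most $(1+\frac1{2m})/W$. Thus the probability that the words are mixing and $X$ equals a given list is at most $(1+\frac1{2m})^{2m}\le e$ times the uniform probability of that list.
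\end{IEEEproof}

To apply this theorem we must run the learner without evaluating all its queries. The \emph{script} of an audit lists the positions of its discoveries among the $T$ queries, and the decisions taken in step 3(b). Each decision is an index or the instruction to end the round.

Given a script, a table and any $m$ elements of $U^{L+1}$ as examples, we \emph{replay} the learner as follows. A query at an unlisted position is answered yes exactly when it is implied. A query at a listed position is answered yes and starts a round of Algorithm \ref{audit}, in which the script supplies the decisions for step 3(b). A replay reads the table only at revealed cells. With the true script it reproduces the real experiment for as long as the audit lasts.

A replay of $s$ rounds is \emph{valid} if it uses its whole script and:
\begin{enumerate}
\item each listed query is accepted by the table and is not implied when asked,
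\item each opened example is accepted by the table,
\item no parent is exposed just before step 1 opens it,
\item each example named by the script is closed and exposed just before it is opened, and
\item $Z$ stays regular, at most $J$ examples are opened, and at most $\delta s$ are stale.
\end{enumerate}
Let $I$ be the set of indices opened. In the next proposition the examples are unrelated to the table. The factor $W^{|I|}$ will compensate for the fact that real examples are always accepted.

\begin{proposition}\label{count}
\textsl{For any fixed examples and a uniform table,}
\[
\sum_{\text{scripts}}\E\left[\mathbf{1}\{\text{the replay is valid}\}\,W^{|I|}\right]\le W^{-\delta s}.
\]
\end{proposition}
\begin{IEEEproof}
Fix the $s$ listed positions, and abandon a replay as soon as a validity condition fails. At each moment $Z$ is regular, has $O(s)$ cells, and the table is conditionally a uniform extension of it. Give the moves of the replay the following weights.
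\begin{itemize}
\item Steps 1 and 2 together have weight $W^{2}/\Lambda$ if a parent is opened, and $W/\Lambda$ otherwise.
\item Step 3(a) has weight $1$ if the example is stale, and $W/\Lambda$ otherwise.
\item Step 3(b) has weight $W/2$ if it opens an example, and $1/2$ if it ends the round.
\end{itemize}
A move that violates validity has weight $0$.

For the first two kinds of move, the past determines which case applies, and Proposition \ref{guess} shows that the conditional expected weight is at most $1$. Here we use that a listed query is not implied. This gives the hypothesis of part (ii), and also shows that the query can only be accepted along a path with a new cell.

In step 3(b) no closed example is suspect. So the conditional expected weight, summed over all decisions, is at most
\[
m\cdot\frac{1}{mW}\cdot\frac W2+\frac12=1.
\]
By backward induction on the moves, the expected product of the weights, summed over all sequences of decisions, is at most $1$. For a valid replay this product is at least $W^{s+|I|-\delta s}(2\Lambda)^{-s-J}$.

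There are $\binom Ts\le(eW^{1-3\delta})^{s}$ choices of positions. The sum in the statement is therefore at most
\[
(eW^{1-3\delta})^{s}\,W^{-(1-\delta)s}\,(2\Lambda)^{s+J}=W^{-(2\delta-o(1))s}.
\]
\end{IEEEproof}

\begin{theorem}\label{disc}
\textbf{(Discovery Theorem)} \textsl{In the real experiment, the learner makes fewer than $s$ discoveries with probability $1-o(1)$.}
\end{theorem}
\begin{IEEEproof}
If the experiment is typical and has at least $s$ discoveries, its script gives a valid replay. Define the \emph{outcome} $\omega$ of a valid replay to consist of its script, its final $Z$, the set $I$ and the examples indexed by $I$. There are $2^{O(sw)}$ possible outcomes.

For each $\omega$, let $\Phi_{\omega}$ take the other $m-|I|$ examples as input. It performs the replay, reading cells from the partial table in $\omega$. It accepts if no other cell is needed and the replay is valid with outcome $\omega$. This circuit has size $2^{O(s)}$.

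For a typical real experiment to have outcome $\omega$, the table must extend $Z$, and the words indexed by $I$ must be those of $\omega$. The remaining examples must satisfy $\Phi_{\omega}$. They must also satisfy the event $F$ of Theorem \ref{sim}, because no closed example is exposed at the end of a round. The probability of all this is at most
\[
e\Pr[\tau\supseteq Z]\,W^{-L|I|}\Pr[\Phi_{\omega}(Y)=1]+2^{-\rho/4}.
\]
Suppose instead that all $m$ examples are uniform in $U^{L+1}$ and independent of $\tau$. Then the script of $\omega$ gives a valid replay with outcome $\omega$ with probability exactly
\[
\Pr[\tau\supseteq Z]\,W^{-(L+1)|I|}\Pr[\Phi_{\omega}(Y)=1].
\]
The main term of the first expression is $eW^{|I|}$ times the second. Summing over $\omega$ and applying Proposition \ref{count}, we obtain the bound
\[
eW^{-\delta s}+2^{O(sw)}2^{-\rho/4}=o(1).
\]
Finally, the experiment is typical with probability $1-o(1)$.
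\end{IEEEproof}

It remains to show that so few discoveries do not allow prediction.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Take $W$ of the reserved examples and corrupt each with probability $\frac12$. This gives $W$ independent test strings from $D_{\tau}$. Say that a hypothesis \emph{passes} if it labels a fraction at least $\frac12+\frac12W^{-\delta}$ of them correctly. By Hoeffding's inequality, a hypothesis with error below $\frac12-W^{-\delta}$ passes with probability at least $1-\exp(-W^{1-2\delta}/2)$.

With probability $1-o(1)$ the experiment is typical and, by Theorem \ref{disc}, has fewer than $s$ discoveries. The hypothesis can then be computed by a replay from the first $m$ examples, the script and the final $Z$. There are $2^{O(sw)}$ possibilities for the last two.

Fix one possibility, and fix the random choices used in the corruption. A circuit of size $2^{O(s)}$ can perform the replay from the $2m$ examples and decide whether it yields a hypothesis that passes. Apply Theorem \ref{sim} to this circuit, with the \emph{empty} partial table, and average over the corruption.

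When the examples are uniform strings, corruption does not change their distribution. The labels, which record whether each test string was corrupted, are then fair coins independent of the test strings and the hypothesis. So passing has probability at most $\exp(-W^{1-2\delta}/2)$. Summing over the possibilities, the real hypothesis passes with probability at most
\[
o(1)+2^{O(sw)}\left(e\cdot\exp(-W^{1-2\delta}/2)+2^{-\rho/4}\right)=o(1).
\]
Hence its error is at least $\frac12-W^{-\delta}$ with probability $1-o(1)$. Since $W\ge\sqrt n$ for large $n$, we have $W^{-\delta}\le n^{-\varepsilon/40}$.
\end{IEEEproof}

\section{Consequences for Learning Performance}\label{perf}

An incremental learner reads labelled strings one at a time, may ask queries between them, and maintains a hypothesis. It makes a \emph{mistake} when its current hypothesis misclassifies the next string. The algorithm of \cite{RS} gives such a learner with at most $n$ mistakes and $O(n^{2})$ queries on strings of length at most $n$. Tolerating more mistakes does not lower the exponent.

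\begin{corollary}
\textsl{Assume $\mathbf{G}(1)$, and fix $0<\varepsilon<1$ and an integer $c_{0}\ge1$. No randomised polynomial time incremental learner has the following guarantee: for every $n$ state binary DFA and every sequence of strings of length at most $n$, with probability at least $\frac23$ it makes at most $n^{c_{0}}$ mistakes and $n^{2-\varepsilon}$ queries.}
\end{corollary}
\begin{IEEEproof}
Use the targets of Theorem \ref{main} for the exponent $c_{0}+1$. Supply $n^{c_{0}+1}$ random examples, and output the hypothesis held just before a uniformly chosen one. Output anything if the query bound is about to be exceeded. The expected error is at most $\frac13+\frac1n$, which contradicts Theorem \ref{main}.
\end{IEEEproof}

The same conclusion holds for learners with polynomially many equivalence queries, since mistakes supply their counterexamples.

The distribution $D_{\tau}$ depends on the target, as a log of real executions would. In the experiments of \cite{SM}, the external strings are generated at random without reference to the target. For uniform strings we obtain a bound on the total length of the queries.

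\begin{corollary}
\textsl{Assume $\mathbf{G}(1)$, and fix $0<\varepsilon<1$ and $c_{0}\ge1$. There is a random binary DFA with at most $n$ states for which the following holds under the uniform distribution on $\{0,1\}^{n}$. Every learner with $n^{c_{0}}$ examples, time $2^{n^{1-\varepsilon}}$ and queries of total length $n^{2-\varepsilon}$ has expected error at least $\frac12-o(1)$.}
\end{corollary}
\begin{IEEEproof}
Take $A_{\tau}$ for the parameters $\varepsilon/2$ and $c_{0}+2$. The new target cuts its input into segments of length $(L+1)w$, ignores any remainder, and accepts if $A_{\tau}$ accepts an odd number of segments. It has $O(wW^{1+\delta})=o(n)$ states. A string of length $n$ has $M$ segments, where $M/W\to\infty$.

We turn a learner for this target into one for $A_{\tau}$. A query costs one query to $A_{\tau}$ per segment. To produce a uniform labelled example, take $M$ positive examples and corrupt each with probability $1-1/W$. Enough positive examples are available with probability $1-o(1)$.

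To predict a string from $D_{\tau}$, substitute it for a uniformly chosen segment of one further uniform example. Then add the known parity of the other segments to the verdict of the hypothesis. Relative to the uniform distribution, the substituted string has a density that is the average of $M$ independent variables, each with mean $1$ and variance at most $W$. Its total variation distance from uniform is thus at most $\frac12\sqrt{W/M}=o(1)$. So the expected errors of the two learners differ by $o(1)$, and Theorem \ref{main} applies.
\end{IEEEproof}

\subsection{Results and Interpretation}

The ratio of book-keeping queries to external strings can always be lowered by reading more strings. Under $\mathbf{G}(1)$, Theorems \ref{main} and \ref{upper} show that the number of book-keeping queries still has exponent $2$, whatever fixed polynomial number of strings is read. Reporting the verdict on every prefix of a string does not change this, since $A_{\tau}$ accepts strings of only one length.

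These are worst-case statements, witnessed by a particular random family. They do not say that quadratic book-keeping is necessary for the randomly generated automata of \cite{SM}, or for a particular software system.

\section{Conclusions}\label{concl}

We have shown, under a near-exponential security assumption on Goldreich's generator, that predicting an $n$ state DFA from polynomially many random examples requires $n^{2-o(1)}$ book-keeping queries or time close to that of exhaustive search. The bound covers randomised learners and arbitrary hypotheses, and it matches the exponent of existing algorithms.

Our proof uses the full strength of the assumption even against polynomial time learners, because it sums over all outcomes of the audit. We do not know whether polynomial security would suffice for such learners. It also remains to remove the $o(1)$ from the exponent, and to determine whether the factor $k$ in the upper bound is necessary for large alphabets.

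\end{document}
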